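# The Price of Locality: A Sharp Minimax Law for Post-Training Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Mid-Training (CMT) fits a student to whole teacher trajectories. Post-training then refines it using two nearby points at a time. We determine what accuracy such post-training can guarantee, at the population level and with an exact teacher.

Suppose an affine student class contains a model with mid-training error $\varepsilon$ and consistency loss $\gamma\Delta t^2$ at every time. Consider all algorithms that observe the student's outputs and parameter derivatives, but not its inputs, on independent trajectory segments of length $h$. We compute their minimax error to within an additive $\varepsilon$, for every step size $\Delta t$. As $\Delta t\to0$, the leading term for one-step generation is
$$\frac{2\varepsilon}{h+\sqrt{h^2+4\varepsilon/\gamma}}.$$
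For adjacent pairs this is the geometric mean $\sqrt{\varepsilon\gamma}$. The lower bound holds on Gaussian data with a one-parameter student. A stop-gradient loss with a prescribed leak attains it. With a Lipschitz student and $\gamma$ of order one, the best guarantee from pairs is therefore of order $\min\{\sqrt\varepsilon,\varepsilon/\Delta t\}$. The post-training rule analyzed for CMT can do much worse: it can take an initializer with loss at most $\Delta t^2$ to a constant loss.

## 1 Introduction

Consistency models [Song et al., 2023] generate in one step by learning the map from a point on a diffusion trajectory to its clean endpoint. They are usually trained to give the same output at neighboring points. Hu, Lai, Mitsufuji and Ermon [2025] precede this stage with CMT, a regression onto the endpoints of full teacher trajectories, and report large savings in training cost.

Their theory describes the start of post-training. If the mid-training loss is $\varepsilon$, the squared gradient bias at that point is $O(\varepsilon+\Delta t^2)$, plus solver error. Their bound after $K$ steps of SGD contains terms that grow with $K$. They remove these terms only by assuming that the gradient error keeps its initial order. One would like a guarantee of order $\varepsilon+\Delta t^2$ at the *end* of post-training, perhaps with a better loss, weighting or optimizer.

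We show that no local algorithm has such a guarantee over all classes that contain an $\varepsilon$-accurate model, and we find the best guarantee available. It depends on a second quantity, the normalized consistency loss $\gamma$ of that model.

- **A sharp law.** For affine classes and segments of any length, we determine the minimax error up to an additive $\varepsilon$ (Theorem 5.1). The lower bound allows unlimited data and computation.
- **An optimal rule.** The bound is attained by an explicit loss that stops only part of the gradient (Section 3). The plain stop-gradient and the full gradient can both be polynomially worse, under any time weighting (Proposition 4.2).
- **Other student classes.** For arbitrary classes, a min–max estimator achieves the law up to a constant factor (Theorem 5.2). For algorithms that use only output differences and parameter derivatives, the lower bound persists for bounded Lipschitz errors and without a teacher (Theorem 5.3).

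An algorithm can always preserve a good initializer by refusing to move. Post-training is also meant to repair initializers, such as those fitted to the weak teacher of Hu et al. Our lower bound shows that local information cannot tell these two situations apart.

The simplest case explains why. Let $\xi_i$ be independent Gaussians attached to a trajectory. Suppose the outputs of two students change at step $i$ by $\xi_i-\xi_{i-1}$ and by $\xi_i+\xi_{i-1}$. The first student's error telescopes, while the second performs a random walk. Up to step $i$, their difference does not involve $\xi_i$. Flipping the sign of $\xi_i$ therefore makes either one look like the good student.

## 2 Preliminaries and Related Work

### 2.1 Diffusion Trajectories and Consistency Models

Let $p_t$ be the law of $x_0+t\zeta$, where $x_0\sim p_{\rm data}$, $\zeta\sim\mathcal N(0,I_d)$ and $t\in[0,1]$. The probability flow ODE is $\dot x=-t\nabla\log p_t(x)$. We consider data for which its flow map $\Psi_{t\to0}$ exists.

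Put $\Delta t=1/N$ and $t_i=i\Delta t$. Let $X_0,\dots,X_N$ be the states at these times of one trajectory, with $X_N\sim p_1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\Delta v_i=v_i-v_{i-1}$.

A student $f$ has square-integrable outputs $F_i=f(X_i,t_i)$, with $F_0=X_0$. Its errors are $e_i(f)=F_i-X_0$. Mid-training observes $e_i$. Post-training observes the residual $\Delta e_i=\Delta F_i$.

Fix a probability vector $(\omega_1,\dots,\omega_N)$ with $\omega_N>0$, and set
$$\mathcal L(v)=\sum_{i=1}^N\omega_i\|v_i\|^2,\qquad \mathcal L(f)=\mathcal L(e(f)),\qquad \bar t=\sum_i\omega_it_i,\qquad W_i=\sum_{n\ge i}\omega_n .$$
Uniform $\omega$ gives the oracle loss of Hu et al. on the grid, with $\bar t>1/2$. A point mass at $N$ gives the one-step generation error, with $\bar t=1$.

We call $f$ **$(\varepsilon,\gamma)$-accurate** if
$$\|e_i(f)\|^2\le\varepsilon\quad\text{and}\quad\|\Delta e_i(f)\|^2\le\gamma\,\Delta t^2\qquad(1\le i\le N).$$
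The Lipschitz assumption of Hu et al. gives $\gamma=O(1)$, with a constant depending on the dimension, as theirs do.

### 2.2 Local Post-Training

An *instance* consists of a data distribution, an affine class $f_\theta=f_0+\Phi\theta$ with $\theta\in\mathbb R^p$, and an initial parameter $\theta_0$. It is *$(\varepsilon,\gamma)$-feasible* if some member of the class is $(\varepsilon,\gamma)$-accurate.

Fix an integer $k\ge1$ and put $h=k\Delta t$. The *window at $i$* is the tuple of random functions
$$\theta\mapsto f_\theta(X_j,t_j),\qquad \max(i-k,0)\le j\le i .$$
A **$k$-local algorithm** receives $p_{\rm data}$, $\theta_0$, $\varepsilon$, $\gamma$ and the exact law of each window. It returns a parameter $\hat\theta$, possibly at random. Define
$$\mathcal R_k(\varepsilon,\gamma)=\inf_{k\text{-local algorithms}}\ \sup_{(\varepsilon,\gamma)\text{-feasible instances}}\mathbb E\,\mathcal L(f_{\hat\theta}).$$

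Such an algorithm can simulate any training run that draws a fresh window for each example. For $k=1$ this includes consistency distillation with any distance, time weighting, optimizer or moving-average target. It also includes added losses that match the outputs to the data distribution. The algorithm does not see the inputs $X_j$, and it cannot link windows into a longer trajectory.

### 2.3 Related Work

**Stop-Gradient Training of Flow Maps.** Shen et al. [2026] and Nath et al. [2026] prove that stop-gradient flows converge to the true flow map in an unrestricted function space. We study classes that only approximate that map.

**Temporal-Difference Learning.** Consistency distillation is a temporal-difference method. The fixed-point bound of Tsitsiklis and Van Roy [1997] corresponds here to an error of $\varepsilon/\Delta t$. Scherrer [2010] compares that fixed point with residual minimization, and Baird [1995] proposed mixing the two updates. Indistinguishable instances appear in Sutton and Barto [2018, §11.6]. The closest lower bounds are those of Mou et al. [2023] and Amortila et al. [2023], which concern the factor multiplying the approximation error. That factor diverges in our setting as $\Delta t\to0$. The second parameter $\gamma$ gives a law that stays finite and selects a different optimal rule.

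**Stabilized Galerkin Methods.** For $k=1$, our rule is Baird's. It is also a discrete streamline-diffusion method [Brooks and Hughes, 1982], and our upper bound in that case is in substance the estimate of Johnson et al. [1984]. Zhou [1997] showed that the half-order loss in that estimate occurs for that particular method on certain meshes. To our knowledge, the lower bound against all local algorithms, its sharp constant, and the optimal rule for $k>1$ are new.

## 3 Leaky Stop-Gradient Post-Training

### 3.1 Learning from Adjacent Pairs

For a *leak* $\beta\in[0,1)$, we use the update direction
$$\sum_{i=1}^NW_i\,\mathbb E\big[(\nabla_\theta F_i-\beta\nabla_\theta F_{i-1})^\top(F_i-F_{i-1})\big].\tag{1}$$
The choice $\beta=0$ is the usual stop-gradient. The limit $\beta\to1$ is the full gradient of the consistency loss. For the oracle loss, the weights $W_i$ decrease linearly in time.

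### 3.2 Learning from Longer Rollouts

For a sequence $v_0,\dots,v_N$ and $1\le n\le N$, write $v^{(n)}_j=v_{\min(\max(j,0),n)}$. For $1\le i\le n+k-1$, define
$$(Pv)_{n,i}=v^{(n)}_i-\beta v^{(n)}_{i-1},\qquad (Qv)_{n,i}=v^{(n)}_{i-k}-\beta v^{(n)}_{i-k+1},\qquad R=P-Q .$$
Up to the factor $1-\beta$, these extrapolate the sequence outward from the two ends of a window. Equip such arrays with the inner product
$$\langle U,V\rangle_\omega=\sum_{n=1}^N\omega_n\sum_{i=1}^{n+k-1}\langle U_{n,i},V_{n,i}\rangle .$$
Writing $\mathrm{sg}$ for the stop-gradient, the training loss is
$$\|PF-\mathrm{sg}(QF)\|_\omega^2.\tag{2}$$
Each term uses one window. For $k=1$, the gradient of (2) is a positive multiple of (1).

The coefficients of $R$ sum to zero, so $RF=Re(f)$. We call $f$ *stationary in a class $\mathcal F$* if
$$\langle P(F-F'),RF\rangle_\omega\le0\quad\text{for the outputs $F'$ of every }f'\in\mathcal F.\tag{3}$$
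For a convex class, this is the first-order condition for (2).

## 4 Examples

We first show how the standard rules fall short. Both examples add a bias depending only on time to the exact flow map. They work for every data distribution with a flow map, and are proved in Appendix A.5.

**Proposition 4.1 (Uniform weights can destroy the initializer).** *Let $N\ge2$, $\varepsilon>0$ and $\omega$ be uniform. There is a one-parameter affine class in which $\theta_0=0$ minimizes $\mathcal L$ and is $(\varepsilon,4\pi^2\varepsilon)$-accurate, with the following property. SGD on the uniformly weighted stop-gradient squared loss, with any step size $\eta\in(0,1]$, satisfies*
$$\liminf_{K\to\infty}\mathbb E\,\mathcal L(f_{\theta_K})\ge\frac{\varepsilon}{32\,\Delta t^2}.$$

In this example $\mathcal L$ is a quadratic with curvature between $1$ and $3/2$. For $\varepsilon=\Delta t^2$, the mean iterate stays in $[0,1]$, where the bias has an absolute Lipschitz constant. The growing terms in the SGD bound of Hu et al. therefore cannot simply be dropped. On the same class, our rule has loss at most $(2\pi+1)\varepsilon$.

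**Proposition 4.2 (Reweighting does not replace the leak).** *Let $d\ge2$, $\gamma=\varepsilon/\Delta t$ and $N$ be large. Let $\omega$ be uniform or the point mass at $N$. For each of $\beta=0$ and $\beta=1$, there is an $(\varepsilon,\gamma)$-feasible one-parameter class containing a student with loss at least $c\,\varepsilon/\Delta t$ at which every summand of (1) vanishes. Here $c>0$ is absolute.*

That student is stationary for every time weighting. For positive nonincreasing weights, the mean dynamics converge to it. The optimal leak gives loss at most $\varepsilon/\sqrt{\Delta t}+\varepsilon$ on both classes.

## 5 Theoretical Analysis

For $\varepsilon,\gamma>0$, define
$$G=\min_{a\ge1}\ \frac{\varepsilon+(a^2-1)\gamma\Delta t^2/4}{(a+k-1)\Delta t}.\tag{4}$$
Let $a_*$ be the minimizer and put $\beta_*=(a_*-1)/(a_*+1)$.

**Theorem 5.1 (Minimax law).** *For all $N,k\ge1$ and $\varepsilon,\gamma>0$,*
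$$\big|\mathcal R_k(\varepsilon,\gamma)-\bar t\,G\big|\le\varepsilon .$$
*More precisely:*

*(i) **Upper bound.** Take $\beta=\beta_*$. If a convex class contains an $(\varepsilon,\gamma)$-accurate student, each of its stationary points has $\mathcal L\le\bar tG+\varepsilon$. For an affine class, the mean dynamics of (2) converge to a stationary point from every initialization.*

*(ii) **Lower bound.** Let $d=2N+1$, $\sigma^2\ge\varepsilon+G$ and $p_{\rm data}=\mathcal N(0,\sigma^2)\otimes\delta_0^{\otimes(d-1)}$. There are two $(\varepsilon,\gamma)$-feasible one-parameter instances, $+$ and $-$, with this data distribution and the same $\theta_0$. The initializer is $(\varepsilon,\gamma)$-accurate in instance $+$. The losses of every $k$-local algorithm on them satisfy*
$$\sqrt{\mathbb E\mathcal L^+}+\sqrt{\mathbb E\mathcal L^-}\ \ge\ 2\sqrt{(\bar tG-\varepsilon)_+}.$$

Thus an algorithm that keeps the good initializer in instance $+$ leaves a large error in instance $-$. An algorithm that forgets its initialization suffers the lower bound even when started at an accurate student.

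**Reading the law.** If $k\gamma\Delta t^2\ge2\varepsilon$, then $G=\varepsilon/h$ and $\beta_*=0$. Otherwise $G$ is the positive root of
$$G^2/\gamma+(h-\Delta t)\,G+\gamma\Delta t^2/4=\varepsilon.\tag{5}$$
Letting $\Delta t\to0$ gives the formula in the abstract. For pairs, (5) reads $G=\sqrt{\varepsilon\gamma-\gamma^2\Delta t^2/4}$. For small steps the optimal rule then stops only a fraction $1-\beta_*\approx\Delta t\sqrt{\gamma/\varepsilon}$ of the target's gradient.

In all cases,
$$\tfrac12\min\{\sqrt{\varepsilon\gamma},\,\varepsilon/h\}\le G\le\min\{\sqrt{\varepsilon\gamma},\,\varepsilon/h\}.\tag{6}$$
For the oracle loss or the one-step error, a guarantee of $O(\varepsilon)$ is therefore possible only if $\gamma=O(\varepsilon)$ or the windows cover a constant fraction of the trajectory.

Neural network classes are not convex, and stop-gradient dynamics can diverge on nonlinear classes [Tsitsiklis and Van Roy, 1997]. Pairwise comparison of students, in the spirit of $\rho$-estimation [Baraud et al., 2017], still achieves the law up to a constant. With $\beta=\beta_*$, define
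$$T(f,f')=\langle P(F-F'),\,R(F+F')\rangle_\omega,\qquad D=1-\beta^2+(k-1)(1-\beta)^2 .$$
The statistic $T$ depends only on the laws of windows.

**Theorem 5.2 (Arbitrary classes).** *Let $\mathcal F$ be any class containing an $(\varepsilon,\gamma)$-accurate student. If $\hat f\in\mathcal F$ minimizes $\sup_{f'\in\mathcal F}T(\hat f,f')$ to within $D\varepsilon/2$, then $\mathcal L(\hat f)\le9\,\bar tG+20\varepsilon$.*

The students in Theorem 5.1(ii) are linear in $x$, hence unbounded. The last theorem gives a bounded Lipschitz version. Call an algorithm *residual-based* if it uses a window only through the differences of outputs and the parameter derivatives. This covers squared and pseudo-Huber losses, residual-dependent weights, and the loss (2).

**Theorem 5.3 (Square-root law for Lipschitz students).** *Let $0<\varepsilon\le1$. Take any data distribution with a flow map and append $\lceil2/\sqrt\varepsilon\rceil$ zero coordinates. There are two $(\varepsilon,4)$-feasible one-parameter instances in which $f_0-\Psi$ and $\partial_\theta f_\theta$ are bounded by $1$ and $2$-Lipschitz in each of $x$ and $t$. On one of them, any given residual-based $k$-local algorithm has*
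$$\mathbb E\mathcal L\ \ge\ c\,\bar t\,\min\{\sqrt\varepsilon,\ \varepsilon/h\}-\varepsilon/4,$$
*where $c>0$ is absolute. The same holds if the windows use the teacher-free points $x_0+t_j\zeta$ in place of $X_j$.*

For teacher windows, Theorem 5.1(i) and (6) match the leading term up to a constant.

## 6 Conclusion

Local post-training cannot in general guarantee the accuracy that regression on whole trajectories provides. With adjacent pairs and small steps, its best guarantee is the geometric mean of the mid-training error and the normalized consistency loss. A leaky stop-gradient attains it.

The results are worst-case statements about population losses, and we report no experiments. The upper bounds require teacher windows and a leak chosen from the ratio $\varepsilon/\gamma$. The lower bounds do not cover algorithms that inspect raw inputs or compose two-time flow maps.

## Appendix A: Proofs

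### A.1 Prerequisites

**Lemma A.1.** *Put $\kappa^2=\min\{\gamma\Delta t^2,\,2\varepsilon/k\}$ and $A=G\Delta t$. Then*
$$\varepsilon=\frac{\kappa^2}{4}\big(a_*^2+2(k-1)a_*+1\big),\qquad A=\frac{a_*\kappa^2}{2},\qquad A\le\kappa\sqrt\varepsilon.\tag{7}$$
*The descriptions of $G$ in (5) and (6) hold.*

*Proof.* The derivative in $a$ of the quotient in (4) has the sign of
$$\tfrac14\gamma\Delta t^2\big(a^2+2(k-1)a+1\big)-\varepsilon,$$
which increases in $a$. If $\gamma\Delta t^2\ge2\varepsilon/k$, then $a_*=1$ and $A=\varepsilon/k$, and both equalities in (7) follow. Otherwise the derivative vanishes at $a_*$. This gives the first equality, and substitution in (4) gives the second. In both cases $\varepsilon\ge\kappa^2a_*^2/4$, which gives the inequality.

Eliminating $a_*$ yields
$$\varepsilon=A^2/\kappa^2+(k-1)A+\kappa^2/4,$$
which is (5) when $\kappa^2=\gamma\Delta t^2$.

The upper bounds in (6) follow from (7) and from taking $a=1$ in (4). The lower bound is immediate if $A=\varepsilon/k$. Otherwise $\kappa^2=\gamma\Delta t^2$. Since $\kappa^2/4\le A$, we have $\varepsilon\le A^2/\kappa^2+kA$, and one of these two terms is at least $\varepsilon/2$. ∎

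In the next two lemmas, $\beta\in[0,1)$ is arbitrary and $a=(1+\beta)/(1-\beta)$. Then
$$D=(1-\beta)^2(a+k-1),\qquad \frac{\beta}{(1-\beta)^2}=\frac{a^2-1}{4}.$$

**Lemma A.2.** *If $v_0=y_0=0$, then*
$$2\langle P(v-y),Rv\rangle_\omega=D\,\mathcal L(v)+\|Rv-Py\|_\omega^2-\|Py\|_\omega^2.\tag{8}$$

*Proof.* Expanding the squares gives
$$\|v_{j-1}-\beta v_j\|^2=\|v_j-\beta v_{j-1}\|^2-(1-\beta^2)\big(\|v_j\|^2-\|v_{j-1}\|^2\big).$$
Fix $n$ and let $\Sigma=\sum_{j=1}^n\|v_j-\beta v_{j-1}\|^2$. Substituting $j=i-k+1$ and telescoping,
$$\sum_{i=1}^{n+k-1}\|(Qv)_{n,i}\|^2=\Sigma-(1-\beta^2)\|v_n\|^2 .$$
Directly from the definition,
$$\sum_{i=1}^{n+k-1}\|(Pv)_{n,i}\|^2=\Sigma+(k-1)(1-\beta)^2\|v_n\|^2.\tag{9}$$
Hence $\|Pv\|_\omega^2-\|Qv\|_\omega^2=D\,\mathcal L(v)$. Since $R=P-Q$, this gives
$$2\langle Pv,Rv\rangle_\omega=D\,\mathcal L(v)+\|Rv\|_\omega^2.$$
Subtract $2\langle Py,Rv\rangle_\omega$ and complete the square. ∎

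**Lemma A.3.** *If $y_0=0$, then*
$$\frac{\|Py\|_\omega^2}{D}\le\mathcal L(y)+\sum_{i=1}^NW_i\,\frac{\|y_i\|^2+\frac{a^2-1}{4}\|\Delta y_i\|^2}{a+k-1}.$$
*If $y$ is the error of an $(\varepsilon,\gamma)$-accurate student and $\beta=\beta_*$, the right side is at most $\bar tG+\varepsilon$.*

*Proof.* Sum the identity
$$\|y_i-\beta y_{i-1}\|^2=(1-\beta)\|y_i\|^2-\beta(1-\beta)\|y_{i-1}\|^2+\beta\|\Delta y_i\|^2$$
over $i\le n$ and use (9). We obtain
$$\sum_i\|(Py)_{n,i}\|^2=\sum_{i\le n}\Big((1-\beta)^2\|y_i\|^2+\beta\|\Delta y_i\|^2\Big)+\Big(\beta(1-\beta)+(k-1)(1-\beta)^2\Big)\|y_n\|^2 .$$
The last coefficient is at most $D$. Average over $n$ with weights $\omega_n$ and divide by $D$. The final claim follows from (4) and $\sum_iW_i=\bar t/\Delta t$. ∎

### A.2 Upper Bounds

Let $f^\circ$ be an $(\varepsilon,\gamma)$-accurate member of the class, and let $y=e(f^\circ)$.

**Proof of Theorem 5.1(i).** Let $f$ be stationary and put $v=e(f)$. Taking $f'=f^\circ$ in (3) gives $\langle P(v-y),Rv\rangle_\omega\le0$. By (8) and Lemma A.3,
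$$\mathcal L(f)\le\|Py\|_\omega^2/D\le\bar tG+\varepsilon .$$

For convergence, take $y=0$ in (8). This shows $\langle Pv,Rv\rangle_\omega\ge0$ whenever $v_0=0$, and equality forces $Rv=0$. For $i\le N$, the entry $(Rv)_{N,i}$ is a positive multiple of $v_i$ plus terms with smaller indices. Since $\omega_N>0$, induction shows that $Rv=0$ implies $v=0$.

Now restrict an affine class to the orthogonal complement of the parameter directions that change no output. Those directions receive no update. On the complement, the mean dynamics have the form $\dot\theta=-M\theta+b$, and $M$ has positive definite symmetric part. They converge to the unique zero of the update, which satisfies (3). This point is determined by the laws of the windows, so the algorithm is $k$-local. ∎

**Proof of Theorem 5.2.** For $f\in\mathcal F$, put $v=e(f)+y$. Then $T(f,f^\circ)=\langle P(v-2y),Rv\rangle_\omega$, so (8) gives
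$$T(f,f^\circ)\ge\tfrac D2\,\mathcal L\big(e(f)+y\big)-2\|Py\|_\omega^2.\tag{10}$$
Since $T$ is antisymmetric, (10) implies $\sup_{f'}T(f^\circ,f')\le2\|Py\|_\omega^2$. By the choice of $\hat f$,
$$T(\hat f,f^\circ)\le2\|Py\|_\omega^2+D\varepsilon/2.$$
Applying (10) to $\hat f$ and using Lemma A.3,
$$\mathcal L\big(e(\hat f)+y\big)\le8\|Py\|_\omega^2/D+\varepsilon\le8\,\bar tG+9\varepsilon .$$
Finally,
$$\mathcal L(\hat f)\le\tfrac98\,\mathcal L\big(e(\hat f)+y\big)+9\,\mathcal L(y)\le9\,\bar tG+20\varepsilon. \qquad∎$$

### A.3 Lower Bound

We construct two scalar Gaussian sequences and then realize them as students.

**Lemma A.4.** *There are centered, jointly Gaussian sequences $(e_i)_{i\ge0}$ and $(\phi_i)_{i\ge0}$, with $e_0=\phi_0=0$, such that:*

*(a) $y=e-\phi$ satisfies $\|y_i\|^2\le\varepsilon$ and $\|\Delta y_i\|^2\le\gamma\Delta t^2$;*

*(b) $\langle\Delta e_l,\phi_j\rangle=0$ whenever $j<l+k$;*

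*(c) $iA-\varepsilon\le\|e_i\|^2\le iA+\varepsilon$.*

*Proof.* Write $a=a_*$ and $\beta=\beta_*$, and use the convention $0^0=1$.

**Step 1: An increment orthogonal to the past.** Let $(u_i)_{i\in\mathbb Z}$ be the stationary centered Gaussian sequence with $\langle u_i,u_j\rangle=\frac{\kappa^2}{2}\beta^{|i-j|}$. Define
$$w_i=(1+\beta)\sum_{l\ge0}\beta^lu_{i+1+l},\qquad c_i=\frac{w_i-\beta w_{i-1}}{1+\beta}.$$
The series converges in $L^2$, and $u_i=(w_{i-1}-\beta w_i)/(1+\beta)$. Consequently,
$$w_i-w_{i-1}=c_i-u_i,\qquad w_i+w_{i-1}=a(c_i+u_i).\tag{11}$$
For $j\le i+1$, summing a geometric series gives
$$\langle w_i,u_j\rangle=\frac{\kappa^2}{2}\,\frac{\beta^{\,i+1-j}}{1-\beta}.$$
Applying this to $w_i$ and $w_{i-1}$ yields
$$\langle c_i,u_j\rangle=0\qquad(j\le i).\tag{12}$$
By stationarity $\|w_i\|=\|w_{i-1}\|$, so $\|c_i\|^2=\|u_i\|^2=\kappa^2/2$. The parallelogram law, (11) and (12) now give
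$$\|w_i\|^2=\varepsilon_0:=\kappa^2(1+a^2)/4 .$$
By (7), $\varepsilon_0+(k-1)A=\varepsilon$. Also $A\le\varepsilon_0$, since $2a\le1+a^2$.

**Step 2: Linear growth.** For $p\le n$, put
$$S_{p,n}=w_n+\sum_{p<j\le n}u_j .$$
If $p<n$, then (11) gives $S_{p,n}-S_{p,n-1}=c_n$. The sum $S_{p,n}+S_{p,n-1}$ equals $ac_n$ plus a combination of the $u_j$ with $j\le n$. By (12),
$$\|S_{p,n}\|^2-\|S_{p,n-1}\|^2=a\|c_n\|^2=A.$$
Therefore
$$\|S_{p,n}\|^2=\varepsilon_0+(n-p)A.\tag{13}$$
Set $Y_i=S_{i,\,i+k-1}$. Then $\|Y_i\|^2=\varepsilon$ and $\Delta Y_i=c_{i+k-1}-u_i$. By (12), $\|\Delta Y_i\|=\kappa$.

**Step 3: The boundary condition.** Let $m_0=\lceil\sqrt\varepsilon/\kappa\rceil$ and $m=m_0+k-1$. Define
$$y_i=\begin{cases}\min(i/m_0,1)\,Y_m,&i\le m,\\ Y_i,&i\ge m,\end{cases}\qquad \phi_i=\sum_{m<j\le i}u_j,\qquad e_i=y_i+\phi_i .$$
Property (a) holds because $\sqrt\varepsilon/m_0\le\kappa\le\sqrt\gamma\,\Delta t$.

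For (b), suppose $j<l+k$. There are three cases.

- If $l\le m_0$, then $j\le m$, so $\phi_j=0$.
- If $m_0<l\le m$, then $\Delta e_l=0$.
- If $l>m$, then $\Delta e_l=c_{l+k-1}$, and (12) applies.

For (c), first let $i\ge m$. Then $e_i=S_{m,\,i+k-1}$, so (13) gives
$$\|e_i\|^2=\varepsilon_0+(i-m_0)A.$$
For $m_0\le i\le m$, we have $\|e_i\|^2=\varepsilon\ge\varepsilon_0+(i-m_0)A$. By (7), $(m_0-1)A\le\varepsilon$, and so $m_0A\le\varepsilon+\varepsilon_0$. This proves the lower bound for $i\ge m_0$. For $i<m_0$ the lower bound is trivial, since $iA\le\varepsilon$. The upper bound follows from the formula for $i\ge m$ and from $\|e_i\|^2\le\varepsilon$ for $i\le m$. ∎

**Proof of Theorem 5.1(ii).** For the stated data distribution, the trajectories are
$$X_i=\Big(\sqrt{\sigma^2+t_i^2}\,\zeta_1,\ t_i\zeta_2,\ \dots,\ t_i\zeta_d\Big),\qquad\zeta\sim\mathcal N(0,I_d).$$
Thus $X_0=\sigma\zeta_1\mathbf u$, where $\mathbf u$ is the first coordinate vector. For $i\ge1$, the whole vector $\zeta$ is a linear function of $X_i$.

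Take $e,\phi$ from Lemma A.4. By (c), $\|e_N\|^2\le G+\varepsilon\le\sigma^2$. Let $Z$ be an independent centered Gaussian with variance $\sigma^2-\|e_N\|^2$. The span of $Z,e_1,\dots,e_N,\phi_1,\dots,\phi_N$ has dimension at most $d$.

For each sign $s\in\{+1,-1\}$, choose a linear isometry $J_s$ from this span into $\operatorname{span}(\zeta_1,\dots,\zeta_d)$ such that
$$J_s(Z-se_N)=\sigma\zeta_1 .$$
This is possible because both sides have norm $\sigma$. Linear isometries between centered Gaussian spaces preserve joint laws. Define instance $s$ by
$$f^s_\theta(X_i,t_i)=J_s\big(Z-s(e_N-e_i)+\theta\phi_i\big)\,\mathbf u,\qquad\theta_0=-1.\tag{14}$$
For $i\ge1$ this is a linear function of $X_i$. For $i=0$ it equals $X_0$, as required.

The error of $f_\theta^s$ is $J_s(se_i+\theta\phi_i)\mathbf u$. At $\theta=-s$ it is $sJ_s(y_i)\mathbf u$. By (a), both instances are feasible, and $\theta_0$ is accurate in instance $+$.

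Now consider the window at $i$, whose indices $j$ satisfy $\max(i-k,0)\le j\le i$. Each $e_N-e_j$ is a sum of increments $\Delta e_l$ with $l>i-k$. By (b), these increments are orthogonal to $\phi_0,\dots,\phi_i$. They are also independent of $Z$. Hence the centered Gaussian vector $(e_N-e_j)_j$ is independent of $(Z,(\phi_j)_j)$, and changing its sign preserves the joint law.

By (14), every window therefore has the same law in both instances, and so does the output $\hat\theta$ of any $k$-local algorithm. The triangle inequality gives
$$\sqrt{\mathbb E\,\mathcal L(e+\hat\theta\phi)}+\sqrt{\mathbb E\,\mathcal L(-e+\hat\theta\phi)}\ \ge\ 2\sqrt{\mathcal L(e)} .$$
Since $iA=t_iG$, property (c) gives $\mathcal L(e)\ge\bar tG-\varepsilon$. This proves (ii). Together with (i), it proves $|\mathcal R_k-\bar tG|\le\varepsilon$. ∎

### A.4 Bounded Lipschitz Students

**Proof of Theorem 5.3.** Put $\delta=\sqrt\varepsilon/2$ and $n=\lceil1/\delta\rceil$. Let $\tau$ be the least multiple of $\Delta t$ with $\tau\ge\max(\delta,h)$. Then $\tau\le2\max(\delta,h)$.

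Write $z_1,\dots,z_n$ for the appended coordinates. For $r\ge1$, define the ramp $\chi_r(t)=\min\{(t/\tau-r+1)_+,1\}$. On $[0,1]$ we have $\sum_{r=1}^n\chi_r(t)=t/\tau$. For $t>0$, set
$$e(x,t)=\delta\sum_{r=1}^n\chi_r(t)\tanh(z_r/t),\qquad \phi(x,t)=\delta\sum_{r=1}^n\chi_{r+2}(t)\tanh(z_r/t),$$
and let both vanish at $t=0$. For a fixed unit vector $\mathbf u$ and $s=\pm1$, let
$$f^s_\theta=\Psi+(se+\theta\phi)\mathbf u,\qquad\theta_0=-1.$$

**Regularity.** Both functions are bounded by $\delta t/\tau\le t$. Their spatial gradients have norm at most $(\delta/t)(t/\tau)\le1$. Since $|v\,\mathrm{sech}^2v|\le1$, their time derivatives are at most $\delta/\tau+(\delta/t)(t/\tau)\le2$ in absolute value.

**Feasibility.** Along a trajectory, $z_r/t$ is a constant standard Gaussian. The variables $\xi_r=\tanh(z_r/t)$ are therefore constant in time, independent and symmetric. At $\theta=-s$, the error is
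$$s\,\delta\sum_r(\chi_r-\chi_{r+2})\,\xi_r\,\mathbf u .$$
It is bounded by $2\delta=\sqrt\varepsilon$. In one step it changes by at most $2\delta\Delta t/\tau\le2\Delta t$. Both instances are thus $(\varepsilon,4)$-feasible.

**Indistinguishability.** Suppose a window ends at a time in $((r-1)\tau,r\tau]$. Since $h\le\tau$, the increments of $e$ in that window are linear in $\xi_{r-1}$ and $\xi_r$ alone. The values of $\phi$ in it involve only $\xi_1,\dots,\xi_{r-2}$. Flipping the signs of $\xi_{r-1}$ and $\xi_r$ shows that the residuals and parameter derivatives have the same joint law in both instances.

In a teacher-free window, $z_r/t$ is again constant. The residuals gain a term from $\Psi$. That term is the same in both instances and is independent of the $\xi_r$, so the conclusion is unchanged.

**The loss.** As in Appendix A.3, one of the two expected losses is at least $\mathcal L(e)$. Let $\nu=\mathbb E\xi_1^2\in(0,1)$. At time $t$ we have $\|e\|^2\ge\nu\delta^2\lfloor t/\tau\rfloor$. Hence
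$$\mathcal L(e)\ge\nu\delta^2(\bar t/\tau-1)\ge\frac{\nu}{8}\,\bar t\,\min\{\sqrt\varepsilon,\varepsilon/h\}-\frac\varepsilon4. \qquad∎$$

### A.5 The Examples

In both examples $f_\theta(\cdot,t_i)=\Psi_{t_i\to0}+y_i+\theta\phi_i$, with deterministic $y_i$ and $\phi_i$. Scalars multiply a fixed unit vector. Write $\delta=\sqrt\varepsilon$.

**Proof of Proposition 4.1.** Put $\alpha=\pi/(N+1)$, $\phi_i=\sin(i\alpha)$ and $y_i=\delta\sin(2i\alpha)$. Then $|\Delta y_i|\le2\pi\delta\,\Delta t$. Orthogonality of the sine vectors gives
$$\mathcal L(f_\theta)=\frac{N+1}{2N}(\delta^2+\theta^2).$$
Using $\phi_0=\phi_{N+1}=0$ and $\sum_{j=0}^N\sin(rj\alpha)=\cot(r\alpha/2)$ for $r=1,3$, we find
$$\sum_i\phi_i\Delta\phi_i=(1-\cos\alpha)\frac{N+1}{2},\qquad \sum_i\phi_i\Delta y_i=-\frac{\delta\sin\alpha}{2}\Big(\cot\frac\alpha2+\cot\frac{3\alpha}2\Big).$$
The mean stochastic gradient $\frac2N\sum_i\phi_i(\Delta y_i+\theta\Delta\phi_i)$ therefore equals $\lambda(\theta-\theta_\infty)$, where
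$$\lambda=(1-\cos\alpha)\frac{N+1}{N}\in(0,1),\qquad \theta_\infty=\frac{\delta\cot(\alpha/2)}{N+1}\Big(\cot\frac\alpha2+\cot\frac{3\alpha}2\Big).$$
The bounds $2N/\pi\le\cot(\alpha/2)\le2/\alpha$ and $0\le\cot(3\alpha/2)\le2/(3\alpha)$ give
$$N\delta/4\le\theta_\infty\le N\delta.$$
The mean gradient is affine in $\theta$, so $\mathbb E\theta_K=(1-(1-\eta\lambda)^K)\,\theta_\infty$. By Jensen's inequality,
$$\liminf_K\mathbb E\,\mathcal L(f_{\theta_K})\ge\theta_\infty^2/2\ge N^2\varepsilon/32. \qquad∎$$

**Proof of Proposition 4.2.** Accuracy here requires $|y_i|\le\delta$ and $|\Delta y_i|\le\delta/\sqrt N$. The bad student is $\theta=1$, with error $e=y+\phi$.

**Case 1: Full gradient.** Put $b=\delta/\sqrt N$, $y_i=b\,\mathbf 1\{i\text{ odd}\}$ and $\phi_i=b\lfloor i/2\rfloor$. Then $e_i=b\lceil i/2\rceil$. The increments of $e$ occur at odd indices and those of $\phi$ at even indices, so $\Delta\phi_i\,\Delta e_i=0$ for every $i$. For $i\ge N/2$, we have $e_i^2\ge N\varepsilon/16$.

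**Case 2: Plain stop-gradient.** Identify a coordinate plane with $\mathbb C$. Put $m=\lceil\sqrt N\rceil$ and $\psi=1/m$. For $j\le m$, let $y_j=\mathrm i\delta j/m$ and $\phi_j=0$. For $j\ge m$, let
$$y_j=\mathrm i\delta\,\mathrm e^{\mathrm i\psi(j-m)},\qquad \phi_j=\rho_j\,\mathrm e^{\mathrm i\psi(j-m)},\qquad \rho_j=\delta\cot(\psi/2)\big(1-\cos^{\,j-m}\psi\big).$$
Then $|y_j|\le\delta$ and $|\Delta y_j|\le\delta/m$. For $j>m$,
$$\langle\phi_j,\Delta e_j\rangle=\rho_j\big(\rho_j-\rho_{j-1}\cos\psi-\delta\sin\psi\big)=0,$$
and the inner product also vanishes for $j\le m$. For $j\ge N/2$,
$$|e_j|\ge\rho_j\ge(2-o(1))(1-\mathrm e^{-1/4})\,\delta\sqrt N.$$

In both cases $\mathcal L(e)\ge cN\varepsilon$.

Finally, let the time weights $w_i$ be positive and nonincreasing, with $w_{N+1}=0$. The mean update is affine in $\theta$ and vanishes at $\theta=1$. Its slope in Case 1 is $\sum_iw_i|\Delta\phi_i|^2>0$. In Case 2 it is
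$$\tfrac12\sum_i(w_i-w_{i+1})|\phi_i|^2+\tfrac12\sum_iw_i|\Delta\phi_i|^2>0.$$
The mean dynamics therefore converge to $\theta=1$. ∎
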